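# A Short Proof of the Truncation Bound for Neural Generalized Mixed-Effects Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural generalized mixed-effects models are fit by integrating a Gaussian random effect over a bounded interval $[-M,M]$. Slavutsky, Salazar and Blei (2026) bound the resulting error in the marginal log-likelihood by $CM^{-1}e^{-M^2/2}$ for sufficiently large $M$. We prove their theorem in two displayed formulas, by writing the error exactly as a Gaussian tail integral with a bounded weight. The proof needs no convex conjugate, no remainder term and no choice of a large threshold. It also supplies a finiteness fact that the original argument leaves unverified. This fact, and the theorem itself, require that endpoints of zero mass be excluded from the support of the response.

## 1 Introduction

Measurements taken in the same school or on the same patient tend to be dependent. Mixed-effects models describe this dependence through a latent variable for each group. Evaluating the likelihood then requires an integral, which must usually be approximated.

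In the *neural generalized mixed-effects model* (NGMM) of Slavutsky et al. (2026), the responses $y_{ij}$ in group $j$ are conditionally independent draws from an exponential family, with

$$
\mathbb E[y_{ij}\mid x_{ij},z_j,\gamma_j]=\eta^{-1}\bigl(f_\theta(x_{ij})+g_\psi(z_j)^\top\gamma_j\bigr),
\qquad \gamma_j\sim\mathcal N(0,I_k). \tag{1}
$$

Here $\eta$ is a link function, and $f_\theta$ and $g_\psi$ are neural networks. The fitting procedure reduces the integral over $\gamma_j$ to one dimension and restricts it to $[-M,M]$. The main theorem of that paper, Theorem 3, states that this restriction changes the log-likelihood by $O(M^{-1}e^{-M^2/2})$.

We give a shorter proof. The idea is to differentiate the truncated log-likelihood in $M$. The derivative is a bounded multiple of the Gaussian density, and integrating it from $M$ to infinity gives the theorem.

We review earlier work in §1.1 and set up the model in §2. In §3.1 we state the theorem and compare the two proofs, and in §3.2 we examine the endpoints of the support. A discussion follows in §4. Complete proofs are in Appendix A.

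### 1.1 Related work

The only earlier proof of the theorem that we know is in Appendix D.3 of Slavutsky et al. (2026). We keep its guiding principle, that a bounded likelihood leaves the Gaussian prior in control of the tails. Those authors also differentiate a log-integral in its limit of integration, to obtain the differential equation in their fitting algorithm. We borrow this device for the error analysis, where they do not use it.

Both of our inequalities are classical, and we prove them where they occur. The likelihood bound is the inequality of Chernoff (1952). It also appears as the standard comparison between half-space depth and the Cramér transform (see Brazitikos et al., 2022, §3). For boundedness of exponential-family likelihoods in general, see Barndorff-Nielsen (1978, Chapter 9). The Gaussian tail estimate is the usual upper bound on Mills' ratio (Gordon, 1941).

More broadly, Sprungk (2020) studies perturbations of the prior under the assumption of a bounded likelihood. For neural mixed models, Zheng et al. (2026) use a Laplace approximation, and Hasan et al. (2026) study consistency and prediction.

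## 2 The model

### 2.1 Truncated marginal likelihood

Fix the parameters $(\theta,\psi)$ and one group, with covariates $x_1,\dots,x_n,z$ and responses $y=(y_1,\dots,y_n)$. Write $\nu(du)=h(u)\,du$ for the base measure, where $du$ is Lebesgue or counting measure. The response family is

$$
p(u\mid\vartheta)=h(u)\,e^{u\vartheta-A(\vartheta)},
\qquad
A(\vartheta)=\log\int e^{u\vartheta}\,\nu(du),
$$

for $\vartheta\in\Theta=\{A<\infty\}$. It is *regular* if $\Theta$ is open and nonempty and $\nu$ is not concentrated at one point. In that case the mean $A'$ is strictly increasing on $\Theta$.

Let $r=\|g_\psi(z)\|$. The random term in (1) has the law of $r\xi$ with $\xi\sim\mathcal N(0,1)$, so the natural parameter of the $i$-th response is

$$
\vartheta_i(\xi)=(A')^{-1}\bigl(\eta^{-1}(f_\theta(x_i)+r\xi)\bigr).
$$

The link need not be canonical. We require only that the model be defined, so that each $\vartheta_i$ is a measurable map from $\mathbb R$ to $\Theta$.

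With $\phi$ the standard Gaussian density, put

$$
w(\xi)=\prod_{i=1}^n e^{y_i\vartheta_i(\xi)-A(\vartheta_i(\xi))},
\qquad
I_M=\int_{-M}^{M}w(\xi)\phi(\xi)\,d\xi,
\qquad
I=\int_{\mathbb R}w(\xi)\phi(\xi)\,d\xi .
$$

Up to the common factor $\prod_i h(y_i)$, the integrals $I_M$ and $I$ are the truncated and exact marginal likelihoods. The *truncation error* is

$$
\Delta_M(y)=\log I-\log I_M .
$$

### 2.2 Support of the response

Slavutsky et al. (2026) take $y_i\in\operatorname{supp}(h)$ without specifying how endpoints are treated. Let $a<b$ be the possibly infinite endpoints of the smallest closed interval that carries $\nu$. We use the convention that $\operatorname{supp}(h)$ lies in this interval and contains an endpoint only if that endpoint has positive mass.

This gives the usual supports: $\{0,1\}$ for Bernoulli, $\{0,1,2,\dots\}$ for Poisson, $\mathbb R$ for Gaussian and $(0,\infty)$ for gamma responses. We show in §3.2 that the theorem is false if endpoints of zero mass are admitted.

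For every $v\in\operatorname{supp}(h)$,

$$
\rho(v):=\min\bigl\{\nu((-\infty,v]),\ \nu([v,\infty))\bigr\}>0. \tag{2}
$$

Indeed, this holds for $a<v<b$ by minimality of the interval, and at an atom because both half-lines contain $v$.

## 3 Analysis of truncation error

### 3.1 The Gaussian-tail bound

The following is Theorem 3 of Slavutsky et al. (2026), with an arbitrary threshold $M_0$ in place of a sufficiently large one. The proof is in Appendix A.1.

**Theorem 1 (Pointwise truncation error).** *Consider the model of §2, with any regular family, link, covariates and parameters. Let $y\in\operatorname{supp}(h)^n$ and $M_0>0$, and set*

$$
B=\prod_{i=1}^n\frac1{\rho(y_i)},\qquad C=\frac{2B}{\sqrt{2\pi}\,I_{M_0}} .
$$

*Then, for every $M\ge M_0$,*

$$
0<\Delta_M(y)\le \frac{C}{M}\,e^{-M^2/2}. \tag{3}
$$

*In particular,*

$$
\limsup_{M\to\infty}\frac{\log\Delta_M(y)}{M^2}\le-\frac12 . \tag{4}
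$$

The theorem comes from letting the truncation radius $t$ grow from $M$ to infinity. The log-likelihood $\log I_t$ increases at the rate $\phi(t)$ times the weight $(w(t)+w(-t))/I_t$. The numerator of this weight is bounded, and its denominator only increases. The total gain is therefore at most a constant times the Gaussian tail beyond $M$.

*Comparison with the original proof.* The original argument has four stages:

1. It bounds $w$ through the convex conjugate $A^*(v)=\sup_\vartheta\{v\vartheta-A(\vartheta)\}$. This requires $A^*(y_i)<\infty$, which is not verified there.
2. It splits off the remainder $R_M=I-I_M$ and linearizes the logarithm to get $\Delta_M\le R_M/I_M$.
3. It bounds $R_M$ by a Gaussian tail.
4. It uses $R_M\to0$ to find a data-dependent threshold beyond which $I_M\ge I/2$.

In our proof, one inequality read from the definition of $A$ replaces the first stage, including the missing verification. Differentiating in the radius, and using that $I_t$ increases, removes the second and fourth stages. The Gaussian tail estimate is common to both proofs.

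**Remark 1.** Nothing is lost in the constant. The proof allows $B$ to be any upper bound on $w$. Taking $B=\exp\sum_iA^*(y_i)$ and any $M_0$ with $I_{M_0}\ge I/2$ gives $C\le 4B/(\sqrt{2\pi}\,I)$, which is the constant in the original proof.

### 3.2 Endpoints of zero mass

This subsection justifies the convention of §2.2. It is not used in the proof of Theorem 1.

Consider one exponentially distributed response with the log link, $f_\theta(x_1)=0$ and $r=1$. At the endpoint $y=0$ we have $w(\xi)=e^{-\xi}$, so $w(\xi)\phi(\xi)/I=\phi(\xi+1)$. For $M\ge1$,

$$
\Delta_M(0)\ge 1-\frac{I_M}{I}\ge\int_{M-1}^{\infty}\phi(t)\,dt
\ge\tfrac12\,\phi\bigl(M-\tfrac12\bigr)=\tfrac12\,e^{M/2-1/8}\phi(M).
$$

Thus (3) fails for every choice of $C$ and $M_0$. With the inverse link $\eta^{-1}(t)=e^{t^3}$ instead, we get $w(\xi)=e^{-\xi^3}$ and $I=\infty$, so (4) fails too.

The failure of (3) occurs in every regular family with such an endpoint (see Appendix A.2 for the proof).

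**Proposition 2 (Failure at endpoints).** *In a regular family, let $v\in\{a,b\}$ be finite with $\nu(\{v\})=0$. Then $A^*(v)=\infty$. If also $r>0$ and $\eta$ is a monotone bijection from $A'(\Theta)$ onto $\mathbb R$, then for $y=(v,\dots,v)$,*

$$
Me^{M^2/2}\,\Delta_M(y)\longrightarrow\infty\qquad\text{as }M\to\infty .
$$

Since $A^*$ is infinite at the excluded endpoints, the original proof does not apply there either. Theorem 1 therefore covers every response that the original argument covers.

## 4 Discussion

The truncation bound follows from a bound on the likelihood and the fundamental theorem of calculus. The networks and the link enter only through the measurable maps $\vartheta_i$, so the proof applies equally to classical generalized linear mixed models with a scalar Gaussian random effect.

The threshold can be fixed in advance, for example $M_0=1$ for all data and parameters. As in the original theorem, the constant $C$ still depends on both, so a uniform version of (3) needs further control of $B/I_{M_0}$.

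## Appendix A: Proofs

### A.1 Proof of Theorem 1

*Proof.* For every $\vartheta\in\Theta$, the function $u\mapsto e^{(u-y_i)\vartheta}$ is at least $1$ on one of the two closed half-lines ending at $y_i$. Hence, by (2),

$$
e^{A(\vartheta)-y_i\vartheta}=\int e^{(u-y_i)\vartheta}\,\nu(du)\ \ge\ \rho(y_i)>0 .
$$

Taking $\vartheta=\vartheta_i(\xi)$ and multiplying over $i$ gives $0<w\le B$. So $t\mapsto I_t$ is positive, increasing and Lipschitz on $[M_0,\infty)$, with limit $I\le B$. For $M\ge M_0$, the fundamental theorem of calculus applied to $\log I_t$ gives

$$
\Delta_M(y)=\int_M^\infty\frac{w(t)+w(-t)}{I_t}\,\phi(t)\,dt
\ \le\ \frac{2B}{I_{M_0}}\int_M^\infty\frac tM\,\phi(t)\,dt
=\frac{2B}{I_{M_0}}\,\frac{\phi(M)}{M},
$$

where the last step uses $t\phi(t)=-\phi'(t)$. The first integrand is positive, so this proves (3). Taking logarithms and dividing by $M^2$ gives (4). ∎

### A.2 Proof of Proposition 2

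*Proof.* By reflection, assume $v=b$, so that $u<b$ for $\nu$-almost every $u$. Fix $\vartheta_0\in\Theta$. For $\vartheta\ge\vartheta_0$, the integrand in

$$
e^{A(\vartheta)-b\vartheta}=\int e^{(u-b)\vartheta}\,\nu(du)
$$

is at most its value at $\vartheta_0$, and it tends to $0$ as $\vartheta\to\infty$. Hence $[\vartheta_0,\infty)\subset\Theta$, and dominated convergence gives $b\vartheta-A(\vartheta)\to\infty$. This proves $A^*(b)=\infty$.

Under the further assumptions, the $\vartheta_i$ are monotone bijections from $\mathbb R$ onto the open interval $\Theta$, all in the same direction. They are therefore continuous, and they tend to $+\infty$ at the same end of $\mathbb R$. So $w$ is continuous, each $I_M$ is finite, and

$$
K_M:=\inf_{t\ge M}\bigl(w(t)+w(-t)\bigr)\longrightarrow\infty .
$$

If $I=\infty$, then $\Delta_M(y)=\infty$ for every $M$. Otherwise, for $M\ge1$,

$$
\Delta_M(y)\ge\frac{I-I_M}{I}
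\ge\frac{K_M}{I}\int_M^{M+1/M}\phi(t)\,dt
\ge\frac{K_M}{I}\,e^{-3/2}\,\frac{\phi(M)}{M},
$$

because $(M+1/M)^2\le M^2+3$. Since $K_M\to\infty$, the claim follows. ∎
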